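# AN ELEMENTARY PROOF OF SCHATTEN-$p$ RECOVERY UNDER THE $p$-SPHERICAL SECTION PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and Zhang showed that, for $0<p\le1$, Schatten-$p$ quasi-norm minimization recovers a matrix of small rank from exact linear measurements whose null space has the $p$-spherical section property with constant $\Delta$. We give a short, self-contained proof of their theorem for every rank below $\Delta/5$, a range that contains theirs. After one orthogonal change of basis, the argument for sparse vectors applies column by column, and no triangle inequality for matrices is needed. Under the same property, a separate short argument gives an error bound for approximately low-rank matrices and the optimal dimension-free threshold $2^{-2/(2-p)}\Delta$.

## 1. Introduction

In low-rank matrix recovery one observes $b=\mathcal A(X_0)$, where $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^M$ is linear and $m\le n$, and tries to identify $X_0$ by solving

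$$\min_X\ \operatorname{rank}(X)\quad\text{s.t.}\quad \mathcal A(X)=b. \tag{1}$$

This problem is NP-hard in general. Its usual convex substitute [15] is

$$\min_X\ \|X\|_*\quad\text{s.t.}\quad \mathcal A(X)=b, \tag{2}$$

where $\|X\|_*$ is the sum of the singular values $\sigma_1(X)\ge\dots\ge\sigma_m(X)$. Problem (2) is the case $p=1$ of

$$\min_X\ \|X\|_p\quad\text{s.t.}\quad \mathcal A(X)=b, \tag{3}$$

where $\|X\|_p^p=\sum_i\sigma_i^p(X)$ and $0<p\le1$.

Dvijotham and Fazel [3] analyzed (2) through a spherical section property of $\operatorname{Null}(\mathcal A)$. Feng and Zhang [4] extended this property to $0<p\le1$. Their main theorem [4, Theorem 3.2] says that if it holds with constant $\Delta$, then $X_0$ is the unique solution of (3) whenever

$$\operatorname{rank}(X_0)<\min\Big\{\frac m4,\ \frac m2-\frac{\Delta}{12}-\frac{\sqrt{36m^2-24m\Delta+\Delta^2}}{12}\Big\}, \tag{4}$$

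and in particular whenever $\operatorname{rank}(X_0)<\Delta/12$. Their proof splits the error into four blocks and solves an auxiliary optimization problem through its KKT conditions.

Two shorter derivations can be assembled from the literature. Each combines Hölder's inequality with a substantial matrix inequality.

- The null space condition of Oymak, Mohan, Fazel and Hassibi [14, Theorem 3] gives recovery for ranks below $\Delta/8$. It rests on Weyl's inequalities and on Uchiyama's subadditivity theorem for concave functions of singular values [17]. The block decomposition of [15], used for $p<1$ in [10, 2], gives the same range and rests on the McCarthy–Rotfel'd inequality $\|A+B\|_p^p\le\|A\|_p^p+\|B\|_p^p$ [13, 16].
- The inequality $\sum_i|\sigma_i^p(A)-\sigma_i^p(B)|\le\|A-B\|_p^p$ gives recovery for ranks below $2^{-2/(2-p)}\Delta$. It was conjectured in [14] and proved by Yue and So [18] using matrix perturbation theory. Audenaert [1] derived it from the Thompson–Freede inequalities; see also Foucart [5] and [12].

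In this paper we show that the theorem of [4] needs none of these inequalities. Given a competitor $Y$ and $r=\operatorname{rank}(X_0)$, we choose a basis in which $X_0$ has only $r$ nonzero columns and all but at most $r$ columns of $Y$ are mutually orthogonal. The familiar proof for sparse vectors [7, 9] then applies to the columns and covers all $r<\Delta/5$. The only facts about matrices that it uses are the spectral theorem and the monotonicity of eigenvalues: if $H-H'$ is positive semidefinite, then $\lambda_i(H)\ge\lambda_i(H')$ for all $i$.

Section 2 contains the definition and two elementary propositions. Section 3 completes the proof of the main theorem. Section 4, which that proof does not use, treats approximate recovery and the optimal constant by means of a short proof of the Yue–So inequality. Section 5 concludes.

## 2. The $p$-spherical section property

Throughout, $0<p\le1$, $\Delta>0$, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and

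$$q=1-\frac p2\in\Big[\frac12,1\Big),\qquad \kappa=2^{1/q}\le4 .$$

**Definition 2.1** ([4]). $\operatorname{Null}(\mathcal A)$ has the *$p$-spherical section property with constant $\Delta$* if every $Z\in\operatorname{Null}(\mathcal A)$ satisfies $\|Z\|_p\ge\Delta^{\frac1p-\frac12}\|Z\|_F$, that is,

$$\|Z\|_p^p\ge\Delta^q\|Z\|_F^p. \tag{5}$$

We use Hölder's inequality in the form

$$\sum_j c_jt_j^p\le\Big(\sum_jc_j^{1/q}\Big)^q\Big(\sum_jt_j^2\Big)^{p/2}\qquad(c_j,t_j\ge0). \tag{6}$$

Applied to the nonzero singular values, it gives $\|Z\|_p^p\le\operatorname{rank}(Z)^q\|Z\|_F^p$. So, as noted in [4], the property implies

$$\Delta\le\operatorname{rank}(Z)\le m\qquad\text{for all }Z\in\operatorname{Null}(\mathcal A)\setminus\{0\}. \tag{7}$$

The first proposition compares the quasi-norm with the lengths of the columns. Both parts are classical (compare [13]).

**Proposition 1.** *Let $W\in\mathbb R^{m\times n}$ have columns $w_1,\dots,w_n$.*

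*(a) $\|W\|_p^p\le\sum_j|w_j|^p$.*

*(b) If the columns $w_j$, $j\in I$, are mutually orthogonal, then $\sum_{j\in I}|w_j|^p\le\|W\|_p^p$.*

*Proof.* (a) Write $W^TW=Q\operatorname{Diag}(\sigma_1^2,\dots,\sigma_n^2)Q^T$ with $Q$ orthogonal and $\sigma_i=0$ for $i>m$. Then $|w_j|^2=\sum_iQ_{ji}^2\sigma_i^2$. Concavity of $t\mapsto t^{p/2}$ gives $|w_j|^p\ge\sum_iQ_{ji}^2\sigma_i^p$. Now sum over $j$.

(b) The matrix $WW^T=\sum_jw_jw_j^T$ dominates $\sum_{j\in I}w_jw_j^T$, whose nonzero eigenvalues are the nonzero numbers $|w_j|^2$, $j\in I$. Apply monotonicity of eigenvalues. $\square$

The second proposition supplies the basis.

**Proposition 2.** *Let $X,Y\in\mathbb R^{m\times n}$ and $\operatorname{rank}(X)=r$. There are an orthonormal basis $v_1,\dots,v_n$ of $\mathbb R^n$ and a partition $\{1,\dots,n\}=S\cup J\cup T$, with $|S|=r$ and $|T|\le r$, such that $Xv_j=0$ for $j\notin S$ and the vectors $Yv_j$, $j\in S\cup J$, are mutually orthogonal.*

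*Proof.* Let $R=(\ker X)^\perp$ and $K=(R+Y^TYR)^\perp$. Then $\dim R=r$, $\dim K\ge n-2r$, $K\perp R$ and $YK\perp YR$. Choose orthonormal bases $(v_j)_{j\in S}$ of $R$ and $(v_j)_{j\in J}$ of $K$, each diagonalizing the quadratic form $|Yv|^2$ on its subspace. At most $r$ further vectors $(v_j)_{j\in T}$ complete them to an orthonormal basis of $\mathbb R^n$. $\square$

**Remark 1.** The space $R+Y^TYR$ is the one produced by a single step of the block Lanczos method [6]. We have not seen it used in a recovery proof.

## 3. Exact recovery

The two theorems below correspond to Theorems 3.1 and 3.2 of [4]. The first is unchanged and is included for completeness. The second is the main result.

**Theorem 3.1.** *Let $\operatorname{Null}(\mathcal A)$ have the $p$-spherical section property with constant $\Delta$, and let $\mathcal A(X_0)=b$. If $\operatorname{rank}(X_0)<\Delta/2$, then problem (1) has $X_0$ as its only solution.*

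**Theorem 3.2.** *Let $\operatorname{Null}(\mathcal A)$ have the $p$-spherical section property with constant $\Delta$, and let $\mathcal A(X_0)=b$. If $\operatorname{rank}(X_0)<\Delta/5$, then problem (3) has $X_0$ as its only solution. The same conclusion holds under condition (4).*

Together they give the equivalence of the two problems.

**Corollary 1.** *If $\operatorname{Null}(\mathcal A)$ has the $p$-spherical section property with constant $\Delta$, $\mathcal A(X_0)=b$ and $\operatorname{rank}(X_0)<\Delta/5$, then $X_0$ is the only solution of both (1) and (3).*

*Proof of Theorem 3.1.* If $Y\ne X_0$ is feasible and $\operatorname{rank}(Y)\le\operatorname{rank}(X_0)$, then $Y-X_0$ is a nonzero element of $\operatorname{Null}(\mathcal A)$ of rank less than $\Delta$. This contradicts (7). $\square$

*Proof of Theorem 3.2.* Let $r=\operatorname{rank}(X_0)<\Delta/5$, let $Y$ be feasible with $\|Y\|_p\le\|X_0\|_p$, and put $Z=Y-X_0\in\operatorname{Null}(\mathcal A)$. Take the basis of Proposition 2 for $X_0$ and $Y$, and write

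$$x_j=X_0v_j,\qquad y_j=Yv_j,\qquad z_j=Zv_j .$$

These are the columns of the three matrices after an orthogonal change of basis, which preserves singular values. By Proposition 1 and the vector inequality $|y_j-z_j|^p\le|y_j|^p+|z_j|^p$,

$$\sum_{j\in S\cup J}|y_j|^p\le\|Y\|_p^p\le\|X_0\|_p^p\le\sum_{j\in S}|x_j|^p\le\sum_{j\in S}|y_j|^p+\sum_{j\in S}|z_j|^p .$$

Since $y_j=z_j$ for $j\in J$, this says that $\sum_{j\in J}|z_j|^p\le\sum_{j\in S}|z_j|^p$. Hence (5), Proposition 1(a) and (6) give

$$\Delta^q\|Z\|_F^p\le\|Z\|_p^p\le2\sum_{j\in S}|z_j|^p+\sum_{j\in T}|z_j|^p\le(\kappa r+r)^q\|Z\|_F^p .$$

As $\kappa r+r\le5r<\Delta$, we conclude that $Z=0$.

It remains to check that (4) is covered. If $\operatorname{Null}(\mathcal A)=\{0\}$, then $X_0$ is the only feasible point. Otherwise $\Delta\le m$ by (7), so

$$36m^2-24m\Delta+\Delta^2-\Big(6m-\frac52\Delta\Big)^2=6m\Delta-\frac{21}4\Delta^2>0 .$$

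The square root in (4) therefore exceeds $6m-\frac52\Delta$, and (4) forces $r<\Delta/8<\Delta/5$. $\square$

This completes the proof of the main theorem. We now turn to matrices that are only close to having low rank.

## 4. Error bound for approximately low-rank matrices

Let $X_0^r$ be obtained from a singular value decomposition of $X_0$ by keeping the $r$ largest singular values, so that $\|X_0-X_0^r\|_p^p=\sum_{i>r}\sigma_i^p(X_0)$.

**Theorem 4.1.** *Let $\operatorname{Null}(\mathcal A)$ have the $p$-spherical section property with constant $\Delta$, let $\mathcal A(X_0)=b$, and let $0\le r\le m$ be an integer with $r<\Delta/\kappa$. Then every feasible $X^*$ with $\|X^*\|_p\le\|X_0\|_p$, and so every solution of (3), satisfies*

$$\|X^*-X_0\|_p^p\le\frac{2}{1-2(r/\Delta)^q}\,\|X_0-X_0^r\|_p^p. \tag{8}$$

*In particular, if $\operatorname{rank}(X_0)<\Delta/\kappa$, then $X_0$ is the only solution of (3).*

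For $C>2$, the factor in (8) is at most $C$ when $r\le(1-2/C)^{1/q}\Delta/\kappa$. The argument in [4, Section 4] requires this condition with $12$ in place of $\kappa\le4$, together with a restriction involving $m$. For $p=1$, Theorem 4.1 is [14, Theorem 2]. For $p<1$, it follows from the next inequality by the same reasoning. What we add is a short proof of that inequality.

**Proposition 3** (Yue and So [18]). *For all $A,B\in\mathbb R^{m\times n}$,*

$$\sum_{i=1}^m|\sigma_i^p(A)-\sigma_i^p(B)|\le\|B-A\|_p^p .$$

*Proof.* The left side satisfies the triangle inequality as a function of the pair $(A,B)$. We may therefore pass from $A$ to $B$ by adding the terms of a singular value decomposition of $B-A$ one at a time. So it suffices to treat $B=A+tuv^T$ with $|u|=|v|=1$ and $t\ge0$. Put $a_i=\sigma_i(A)$ and $b_i=\sigma_i(B)$, and let $I_i$ be the open interval between $a_i$ and $b_i$.

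*The intervals are disjoint.* The matrices $A$ and $B$ agree on the hyperplane $v^\perp$. The min–max principle thus gives $a_{i+1}\le b_i$ and $b_{i+1}\le a_i$. Hence $\max(a_{i+1},b_{i+1})\le\min(a_i,b_i)$.

*Their total length is at most $t$.* The symmetric matrix $\widehat A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$ has eigenvalues $a_1,\dots,a_m,0,\dots,0,-a_m,\dots,-a_1$, in decreasing order. Define $\widehat B$ in the same way. The matrix

$$H=\widehat A+\frac t2\begin{pmatrix}u\\v\end{pmatrix}\begin{pmatrix}u\\v\end{pmatrix}^T=\widehat B+\frac t2\begin{pmatrix}u\\-v\end{pmatrix}\begin{pmatrix}u\\-v\end{pmatrix}^T$$

has trace $t$ and dominates both $\widehat A$ and $\widehat B$. By monotonicity of eigenvalues,

$$t=\sum_k\lambda_k(H)\ge\sum_{i=1}^m\big(\max(a_i,b_i)+\max(-a_i,-b_i)\big)=\sum_{i=1}^m|a_i-b_i| .$$

Since $ps^{p-1}$ is nonnegative and nonincreasing on $(0,\infty)$, these two facts give

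$$\sum_{i=1}^m|a_i^p-b_i^p|=\int_{\bigcup_iI_i}ps^{p-1}\,ds\le\int_0^tps^{p-1}\,ds=t^p.\qquad\square$$

*Proof of Theorem 4.1.* Put $Z=X^*-X_0$, $\xi_i=\sigma_i^p(X_0)$ and $\zeta_i=\sigma_i^p(Z)$. Proposition 3 with $A=-X_0$ and $B=Z$ gives $\sum_i|\xi_i-\zeta_i|\le\|X^*\|_p^p\le\sum_i\xi_i$. Because $|\xi_i-\zeta_i|=\xi_i+\zeta_i-2\min(\xi_i,\zeta_i)$, it follows that

$$\|Z\|_p^p\le2\sum_i\min(\xi_i,\zeta_i)\le2\sum_{i\le r}\zeta_i+2\|X_0-X_0^r\|_p^p .$$

By (6) and (5), $\sum_{i\le r}\zeta_i\le r^q\|Z\|_F^p\le(r/\Delta)^q\|Z\|_p^p$. The hypothesis $r<\Delta/\kappa$ means $2(r/\Delta)^q<1$, so rearranging gives (8). Taking $r=\operatorname{rank}(X_0)$ gives the last assertion. $\square$

**Remark 2.** The constant $\kappa$ cannot be lowered uniformly in the dimensions. Fix $r\ge1$ and $\Delta<\kappa r$, let $m=n=r+k$, and let $\operatorname{Null}(\mathcal A)$ be spanned by

$$Z=\operatorname{Diag}\big(-I_r,\ (r/k)^{1/p}I_k\big).$$

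Then $\|Z\|_p^p=2r$, and $\|Z\|_F^2\to r$ as $k\to\infty$. Thus $\|Z\|_p^p/\|Z\|_F^p\to(\kappa r)^q$, and (5) holds for large $k$. But $X_0=\operatorname{Diag}(I_r,0)$ has rank $r$ and $\|X_0+Z\|_p=\|X_0\|_p$, so it is not the only solution of (3).

**Remark 3.** The ingredients of the proof of Proposition 3 are old. Adding rank-one terms and measuring the intervals between interlacing spectra is the method of Krein's spectral shift function [11]; see also [8]. Taking the trace of a common upper bound is a standard proof of the case $p=1$, which is Mirsky's inequality. The argument differs from those of [18] and [1]. We have not compared it in detail with those of [5] and [12], and claim no priority over them.

## 5. Conclusions

Under the $p$-spherical section property with constant $\Delta$, exact recovery by (3) for ranks below $\Delta/5$ follows from one choice of basis, two elementary bounds on column lengths and Hölder's inequality. This contains the main theorem of [4], including condition (4). A separate rank-one argument gives the error bound (8) and the optimal dimension-free threshold $\Delta/\kappa$.

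The column argument by itself reaches $\Delta/(\kappa+1)$, the loss coming from the columns in $T$. We do not know whether another choice of basis removes this loss.
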